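# A short proof of selection consistency for the bridge method in the accelerated failure time model

Claude

*Autonomous unpublished manuscript*

## Abstract

Huang and Ma (2010) select variables in the accelerated failure time model with a bridge penalty, computed by iteratively reweighting the Lasso. Their main theorem states that one reweighting step recovers the signs of the regression coefficients. In this article, we give a short, self-contained proof. The setting is theirs, with its implicit conventions written out: a fixed sparse model, bounded covariates satisfying the sparse Riesz condition, subgaussian errors independent of the covariates and Kaplan–Meier weights, and a number of covariates $p\to\infty$. The penalty level is at least a sufficiently large multiple of $\sqrt{n\log p}$, and is $o(n)$. The proof rests on one deterministic bound on the number of false positives of a weighted Lasso. With equal weights, the bound shows that the initial estimator is sparse. With the bridge weights, it is less than one. Sign consistency follows for all iterations simultaneously.

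**Keywords** Adaptive Lasso; Bridge penalization; Censored data; Sign consistency; Sparse Riesz condition

## 1 Introduction

Prognostic studies often record thousands of gene expressions for a modest number of patients, whose survival times may be censored. To find the few genes that matter, Huang and Ma (2010) combined the accelerated failure time (AFT) model, the weighted least squares loss of Zhou (1992) and Stute (1993), and the bridge penalty. Their algorithm starts at the Lasso and solves a sequence of weighted Lasso problems. Their Theorem 1 describes the starting value. Their main result, Theorem 2, states that the next iterate is sign consistent.

The original proof has three stages after a bound on the noise. The size of the Lasso model is controlled by the argument of Zhang and Huang (2008), which follows the solution path as the penalty varies. A projection argument then bounds the estimation error. Finally, the reweighted estimator is expressed through an inverse Gram matrix, and four exceptional events are handled by reference to Huang et al. (2008).

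The shortest alternative we know passes through restricted eigenvalues. One shows that the Lasso error lies in a cone, and extends the eigenvalue bounds from sparse vectors to that cone by sorting the coordinates into blocks (Bickel et al. 2009). A separate analysis then gives support recovery at the second stage (Zhou et al. 2009). Cone arguments also underlie the multistage results of Zhang (2011) and Huang and Zhang (2012). Block decompositions enter the sparsity bound of Foucart (2022) and the rank bound of McRae (2024).

In this article, one elementary lemma replaces all three stages. We minimize the weighted Lasso criterion over models small enough for the sparse Riesz condition to apply directly. Two inequalities show that the minimizer does not reach the size limit, so it solves the unrestricted problem. The same inequalities bound its error and count its false positives. No solution path, cone, block decomposition or matrix inverse is needed.

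The ingredients have precedents. Counting selected variables through the optimality conditions and an upper sparse eigenvalue is standard (Zhang and Huang 2008; Bickel et al. 2009; Belloni and Chernozhukov 2013; Foucart 2022). The closest argument is that of Zhang and Huang, whose path continuation our size limit replaces. Solving a restricted problem and then checking global optimality is the idea of the primal-dual witness (Wainwright 2009), where the support is fixed in advance. That a slack size limit certifies optimality is familiar from low-rank semidefinite programming (Burer and Monteiro 2003), and rank-restricted or sparsity-restricted Lasso problems are studied by McRae (2024) and Zhang (2026). Our uniqueness argument is the usual one (Tibshirani 2013). The contribution here is to combine these ideas so that a single calculation covers the initial estimator and every later iterate.

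Section 2 describes the model and Sect. 3 the algorithm. Assumptions and theorems are stated in Sect. 4 and discussed in Sect. 5. The Appendix contains the complete proofs.

## 2 Bridge estimation in the AFT model

The log failure times follow
$$T_i=\alpha+X_i'\beta_0+\varepsilon_i,\qquad i=1,\dots,n,$$
with $X_i\in\mathbb R^p$. For log censoring times $C_i$, the data are $Y_i=\min(T_i,C_i)$, $\delta_i=1\{T_i\le C_i\}$ and $X_i$.

Let $v_i$ be $n$ times the Kaplan–Meier weight of subject $i$. Using parentheses for the ordering by $Y$,
$$v_{(i)}=\frac{n\,\delta_{(i)}}{n-i+1}\prod_{k<i}\Big(\frac{n-k}{n-k+1}\Big)^{\delta_{(k)}}=\delta_{(i)}\prod_{k<i}\Big(\frac{n-k+1}{n-k}\Big)^{1-\delta_{(k)}}.$$
The Kaplan–Meier estimator has mass at most one, and the last product is nondecreasing in $i$. Hence
$$\sum_i v_i\le n,\qquad v_i>0\iff\delta_i=1,\qquad v_i>v_k>0\ \Longrightarrow\ T_i\ge T_k. \tag{1}$$

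Let $\bar X$ and $\bar Y$ be the $v$-weighted means, taken to be zero if all subjects are censored. Let $X^*$ be the matrix with rows $\sqrt{v_i}\,(X_i-\bar X)'$, and $Y^*$ the vector with entries $\sqrt{v_i}\,(Y_i-\bar Y)$. With $\|\cdot\|$ the Euclidean norm, the loss is
$$Q_n(\beta)=\tfrac12\|Y^*-X^*\beta\|^2 .$$
The bridge criterion is $Q_n(\beta)+\lambda\sum_j|\beta_j|^\gamma$, for a fixed $0<\gamma<1$.

## 3 Computation

After its auxiliary variables are eliminated, the algorithm of Huang and Ma (2010, Sect. 3.1) takes the following form.

1. Start at the Lasso estimator $\beta^{(0)}=\tilde\beta=\arg\min\{Q_n(\beta)+\lambda\sum_j|\beta_j|\}$.
2. For $s=1,2,\dots$, set
$$\beta^{(s)}=\arg\min\Big\{Q_n(\beta)+\gamma\lambda\sum_j|\beta_j^{(s-1)}|^{\gamma-1}|\beta_j|\Big\}. \tag{2}$$

A coordinate with $\beta^{(s-1)}_j=0$ has infinite penalty and is held at zero. As in their asymptotic analysis, both steps use the same $\lambda$. The one-step estimator $\hat\beta$ of their Theorem 2 is $\beta^{(1)}$ with $\gamma=1/2$.

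## 4 Asymptotic properties

Write $A_1=\{j:\beta_{0j}\ne0\}$ and $q=|A_1|$. For a set $A$ of columns, let $\Sigma_A=X_A^{*\prime}X_A^*/n$ be the corresponding Gram matrix of the loss. Limits are taken as $n\to\infty$ and $p=p_n\to\infty$ in a fixed model. That is, the nonzero coefficients, the law of $(X_1'\beta_0,\varepsilon_1,\delta_1)$ and the constants below do not change with $n$.

**(A1)** The number $q$ is finite.

**(A2)** The triples $(Y_i,X_i,\delta_i)$ are i.i.d. The errors are i.i.d. with mean zero, and $P(|\varepsilon_i|>x)\le K_2e^{-K_1x^2}$ for all $x\ge0$, where $K_1,K_2>0$.

**(A3)** (a) The vector $(\varepsilon_i)_{i\le n}$ is independent of $(v_i,X_i)_{i\le n}$. (b) $|X_{ij}|\le M$ for all $i,j$.

**(A4)** (Sparse Riesz condition.) There are constants $0<c_*<c^*<\infty$ such that, with probability tending to one, the eigenvalues of $\Sigma_A$ lie in $[c_*,c^*]$ for all $|A|\le q^*$. Here $q^*=(3+4C)q$ and $C=c^*/c_*$.

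These are the conditions of Huang and Ma, read as in Remark 1 below. In both theorems, $K$ is the constant supplied by Lemma 1. It does not depend on $n$ or $p$. Let $\tilde A_1=\{j:\tilde\beta_j\neq0\}$.

**Theorem 1** *Assume (A1)–(A4) and $\lambda\ge K\sqrt{n\log p}$. With probability tending to one, $\tilde\beta$ is unique and*

*(i) $|\tilde A_1|\le(1+4C)q$;*

*(ii) $A_1\subseteq\tilde A_1$, provided that $\lambda/n\to0$;*

*(iii) $\|\tilde\beta-\beta_0\|^2\le 16\lambda^2q/(9n^2c_*^2)$.*

This implies Theorem 1 of Huang and Ma. There, the bound in (i) is $(2+4C)q$, and the bound in (iii) is nine times larger and carries an additional stochastic term.

**Theorem 2** *Assume (A1)–(A4), $\lambda\ge K\sqrt{n\log p}$ and $\lambda/n\to0$. For each fixed $0<\gamma<1$,*
$$P\big(\text{for every } s\ge1,\ \beta^{(s)}\text{ is unique and }\operatorname{sgn}(\beta^{(s)})=\operatorname{sgn}(\beta_0)\big)\to1 .$$

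If $\lambda=O(\sqrt{n\log p})$ and $(\log p)/n\to0$, then $\lambda/n\to0$. The case $s=1$, $\gamma=1/2$ is therefore the main theorem of Huang and Ma, with the same rank $q^*$ and the same range $p=\exp(o(n))$.

**Remark 1** Three points in the original statements need interpretation.

(a) Their Theorem 2 displays only $\lambda=O(\sqrt{n\log p})$, which by itself would allow $\lambda=0$. Its $\lambda$ is that of their Theorem 1, which requires $\lambda\ge O(1)\sqrt{n\log p}$. The constant must be large enough for the result they invoke (Zhang and Huang 2008, Eq. 2.19). We call it $K$.

(b) Their printed (A3)(a) mentions only the weights, but the proof of their Lemma 1 also conditions on the covariates. Some such condition is necessary. Take no censoring, covariates that are independent random signs, and $T_i=X_{i1}+X_{i2}$. The weights are constant, and (A4) holds by Hoeffding's inequality when $\log p=o(n)$. Either summand can be called the error, so the same data arise from two different supports, and no estimator can recover both.

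(c) Their notation allows (A3)(b) to refer to either the original or the rescaled covariates. We state the first version. Our proof also covers the second, $|X^*_{ij}|\le M$. In that case the law of $(X_1'\beta_0,\varepsilon_1,\delta_1)$ may vary with $n$.

## 5 Discussions

The proof explains why one step suffices. Lemma 2 bounds the number of false positives by $Cqr^2$. Apart from a noise correction, $r$ is the ratio of the largest penalty on a relevant variable to the smallest penalty on an irrelevant one. For the Lasso we have $r=2$. Reweighting by an accurate estimate makes $r$ as small as we wish, and a count below one is zero.

Censoring enters the argument only through (A4) and Lemma 1. Condition (A3)(a) is restrictive: the proof of Lemma 1 shows that, for unbounded errors, it forces all uncensored subjects to have equal weights. It can be replaced by any condition that yields the conclusion of that lemma. Like the original theorems, ours concern the iterates of the algorithm. They make no claim about the global minimizer of the bridge criterion or about a cross-validated $\lambda$.

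## Appendix: Proofs

Let $z=X^{*\prime}(Y^*-X^*\beta_0)$. Since $Y_i=T_i$ whenever $v_i>0$, and $\sum_iv_i(X_i-\bar X)=0$,
$$z_j=\sum_i\sqrt{v_i}\,X^*_{ij}\,\varepsilon_i .$$
We use one standard fact about subgaussian variables. Under (A2), there is a $\kappa>0$, depending only on $K_1$ and $K_2$, such that $\mathrm E\,e^{t\varepsilon_i}\le e^{\kappa^2t^2/2}$ for all real $t$ (Vershynin 2018, Sect. 2.5).

**Lemma 1** *Under (A1)–(A3), there is a constant $K>0$ such that $P\big(\max_j|z_j|\le \tfrac K3\sqrt{n\log p}\big)\to1$.*

**Proof of Lemma 1** We may assume $P(\varepsilon_1\neq0)>0$ and $P(\delta_1=1)>0$, since otherwise $z=0$. It suffices to find a constant $D>0$ such that, with probability tending to one,
$$\max_j\sum_iv_iX_{ij}^{*2}\le Dn. \tag{3}$$
Indeed, conditionally on weights and covariates satisfying (3), the Chernoff and union bounds give $\max_j|z_j|>t$ with probability at most $2p\exp\{-t^2/(2\kappa^2Dn)\}$. This equals $2/p$ at $t=2\kappa\sqrt{Dn\log p}$, so $K=6\kappa\sqrt D$ works.

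If $|X^*_{ij}|\le M$, then (3) holds with $D=M^2$ by (1). If $|X_{ij}|\le M$, then $\sum_iX^{*2}_{ij}\le\sum_iv_iX_{ij}^2\le M^2n$, and it remains to bound $\max_iv_i$.

Put $\mu_i=X_i'\beta_0$, and choose $d>0$ with $P(\varepsilon_1-\varepsilon_2>d)>0$. For $i\ne k$, the events
$$\{v_i>v_k>0,\ \mu_i-\mu_k\le d\}\quad\text{and}\quad\{\varepsilon_k-\varepsilon_i>d\}$$
are disjoint by (1) and independent by (A3)(a). So the first has probability zero. Let $\bar\mu<\infty$ be the essential supremum of $\mu_1$ given $\delta_1=1$. Then, almost surely, every uncensored subject with $\mu_k\ge\bar\mu-d$ carries the largest weight. The number of such subjects is binomial with parameters $n$ and a fixed $\pi>0$. Since the weights sum to at most $n$, we have $\max_iv_i\le2/\pi$ with probability tending to one. This gives (3) with $D=2M^2/\pi$. ∎

The next lemma is deterministic.

**Lemma 2** *Suppose that $q\ge1$, the eigenvalue bounds in (A4) hold, and $\max_j|z_j|\le\rho$. Let $\lambda_1,\dots,\lambda_p\in(0,\infty]$ and real numbers $a,b$ satisfy*
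$$\lambda_j\le a\ \ (j\in A_1),\qquad \lambda_j\ge b>\rho\ \ (j\notin A_1),\qquad r:=\frac{a+\rho}{b-\rho}\le2 .$$
*Then $F(\beta)=Q_n(\beta)+\sum_j\lambda_j|\beta_j|$ has a unique minimizer $\check\beta$, and*
$$\|\check\beta-\beta_0\|\le\frac{\sqrt q\,(a+\rho)}{nc_*},\qquad \big|\{j\notin A_1:\check\beta_j\ne0\}\big|\le Cqr^2 .$$

**Proof of Lemma 2** Delete the coordinates with $\lambda_j=\infty$. Put $m=\lfloor q^*\rfloor$, so that $m>(1+4C)q$. Let $\check\beta$ minimize $F$ subject to
$$|A_1\cup\operatorname{supp}\beta|\le m. \tag{4}$$
It exists because (4) defines a nonempty closed set and $F$ is continuous and coercive.

Write $S=A_1\cup\operatorname{supp}\check\beta$ and $g=X^{*\prime}(Y^*-X^*\check\beta)$. If coordinate $j$ of $\check\beta$ can be varied alone without violating (4), then optimality in that coordinate gives
$$|g_j|\le\lambda_j,\qquad g_j\check\beta_j=\lambda_j|\check\beta_j|. \tag{5}$$
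This applies to every $j\in S$. In particular, $S$ is contained in $J=A_1\cup\{j:|g_j|\ge\lambda_j\}$.

Choose $B$ with $S\subseteq B\subseteq J$ and $|B|=\min(|J|,m)$. As $\check\beta-\beta_0$ vanishes outside $B$, we can write
$$h=(\check\beta-\beta_0)_B,\qquad u=n\Sigma_Bh=(z-g)_B .$$
For $j\in A_1$, we have $|u_j|\le a+\rho$. For $j\in B\setminus A_1$, we have $|u_j|\ge b-\rho$ and $h_ju_j=\check\beta_jz_j-\lambda_j|\check\beta_j|\le0$. The lower eigenvalue bound and the Cauchy–Schwarz inequality give
$$nc_*\|h\|^2\le h'u\le\sqrt q\,(a+\rho)\|h\| . \tag{6}$$
This proves the bound on $\|\check\beta-\beta_0\|$, and shows that $h'u\le q(a+\rho)^2/(nc_*)$. The upper eigenvalue bound then gives
$$(b-\rho)^2\,|B\setminus A_1|\le\|u\|^2\le nc^*\,h'u\le Cq(a+\rho)^2 . \tag{7}$$
This proves the bound on the number of false positives.

It remains to remove the constraint. By (7), $|B|\le(1+4C)q<m$. Thus $B=J$. Also $|S|<m$, so (5) holds for every $j$. Expanding the square, for any $\beta$,
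$$F(\beta)-F(\check\beta)=\tfrac12\|X^*(\beta-\check\beta)\|^2+\sum_j\big(\lambda_j|\beta_j|-g_j\beta_j\big).$$
Every term is nonnegative, so $\check\beta$ is a global minimizer. If all terms vanish, then $\beta$ is supported on $J=B$ and $X^*(\beta-\check\beta)=0$. Since $\Sigma_B$ is positive definite, $\beta=\check\beta$. ∎

In the remaining proofs, we take $\rho=\lambda/3$ and work on the event that $\max_j|z_j|\le\rho$ and the eigenvalue bounds hold. Its probability tends to one by Lemma 1 and (A4). If $q=0$, then $\max_j|z_j|<\lambda$ makes zero the unique Lasso solution. All iterates are then zero, and both theorems hold. So let $q\ge1$, and put $\beta_{\min}=\min_{j\in A_1}|\beta_{0j}|$.

**Proof of Theorem 1** Apply Lemma 2 with $\lambda_j=a=b=\lambda$, so that $r=2$. This gives uniqueness, (i) and (iii). If $\lambda/n\to0$, then (iii) gives $\|\tilde\beta-\beta_0\|<\beta_{\min}$ for large $n$, which implies (ii). ∎

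**Proof of Theorem 2** Put $L=\gamma(\beta_{\min}/2)^{\gamma-1}$. Since $\gamma<1$, we can fix $\eta\in(0,\beta_{\min}/2]$ so small that
$$\gamma\eta^{\gamma-1}-\tfrac13>\sqrt{Cq}\,\big(L+\tfrac13\big).$$
Take $n$ so large that $\sqrt q\,\{\max(L,1)+\tfrac13\}\lambda/(nc_*)\le\eta$. Then $\|\beta^{(0)}-\beta_0\|\le\eta$ by Theorem 1(iii).

Suppose that $\|\beta^{(s-1)}-\beta_0\|\le\eta$. The penalties in (2) are then at most $a=L\lambda$ on $A_1$, and at least $b=\gamma\eta^{\gamma-1}\lambda$ outside $A_1$. By the choice of $\eta$, we have $b>\rho$ and $Cqr^2<1$, so also $r<1$. Lemma 2 shows that $\beta^{(s)}$ is unique, vanishes outside $A_1$, and satisfies $\|\beta^{(s)}-\beta_0\|\le\eta$. As $\eta<\beta_{\min}$, it has the same sign vector as $\beta_0$. Induction on $s$ completes the proof. ∎
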